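\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,tikz}

\newcommand{\Tw}{\mathbb{T}^{\omega}}
\newcommand{\Tf}{\mathbb{T}^{*}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\cls}{\mathit{cls}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\W}{\mathbin{\mathsf{W}}}
\newcommand{\pctls}{\mathrm{PCTL}_{\mathit{safe}}}
\newcommand{\pctlf}{\mathrm{PCTL}_{\mathit{flat}}}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1.} {\itshape #2}\par}

\begin{document}
\title{A Short Proof of Probabilistic Safety--Liveness Decomposition,
and the Limits of Safe PCTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decomposition and the Limits of Safe PCTL}
\institute{}
\maketitle

\begin{abstract}
This paper revisits the theory of safety and liveness for Markov chains due to
Katoen, Song and Zhang. Their main theorem says that every property of
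probabilistic trees is the intersection of a safety and a liveness property.
It is derived here from one identity between sets of prefixes, following an
idea of Gumm, with no appeal to topology. A single induction shows that their
safe fragment of probabilistic CTL (PCTL) is sound. The accompanying
completeness theorem turns out to be false: we give a safe formula, with
non-strict lower bounds only, that has no equivalent in the fragment.
Completeness is proved instead for flat formulas with non-strict bounds.
\end{abstract}

\section{Introduction}

A violation of a safety property shows up after finitely many steps, whereas
no finite observation rules out a liveness property. The distinction goes back
to Lamport~\cite{Lam77}. Alpern and Schneider~\cite{AS85} identified the two
classes with the closed and the dense sets of a topology, and deduced that
every linear-time property splits into a safe and a live part.
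Rem~\cite{Rem90} recovered this result with elementary set theory, and
Gumm~\cite{Gum93} observed that a join-preserving map between complete Boolean
algebras is enough for it. Manolios and Trefler treated branching
time~\cite{MT01} and gave a lattice-theoretic account of both
settings~\cite{MT03}. Syntactic criteria for LTL were studied by
Sistla~\cite{Sis94}.

For probabilistic systems, safe fragments of PCTL~\cite{HJ94} have been used to
characterise simulation~\cite{BKHW05}, in abstraction refinement~\cite{CV10},
and in controller synthesis~\cite{OHB25}. Katoen, Song and Zhang~\cite{KSZ14}
supplied a semantic foundation in terms of probabilistic trees. Their main
result characterises safety and liveness by a closure operator and decomposes
every property accordingly (Theorem~1 and Proposition~1; we use the numbering
of the arXiv version). They also define a fragment $\pctls$, and state that it
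is sound (Theorem~4) and complete for safety properties expressible without
strict bounds (Theorem~5).

In~\cite{KSZ14}, the decomposition is reached by checking the four axioms of a
topological closure and applying general facts about such operators. Most of
the effort goes into showing that closure distributes over unions, for which
two prefixes of a tree have to be merged. This step can be dropped. It suffices
that \emph{taking prefixes} distributes over unions, which holds by definition.
This paper contributes the following.
\begin{itemize}
\item A proof of the characterisation and decomposition, for arbitrary
properties, from the identity $\Pre(\cls(P))=\Pre(P)$.
\item A proof that $\pctls$ is sound, with one argument for all temporal
operators.
\item A counterexample to the completeness of $\pctls$, i.e., to Theorem~5
of~\cite{KSZ14}.
\item A proof of completeness for flat (unnested) formulas with non-strict
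bounds.
\end{itemize}

Our decomposition proof is shorter than that of~\cite{KSZ14}, the only one for
probabilistic trees that we know. Its ingredients are not new: the two factors
are those of Alpern and Schneider, and the method is Gumm's, applied to the
prefix map. We do not claim to simplify Gumm's abstract argument. The soundness
proof retains the idea of finite witnesses from~\cite{HKD09,KSZ14}. We know of
no earlier source for the last two items. The counterexample uses a transition
probability below all positive bounds of a given formula; Liu
\emph{et al.}~\cite[Theorem~4]{LSWZ15} use a similar device to separate PCTL
from a probabilistic $\mu$-calculus.

\paragraph{Organisation of the paper}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:sl} treats the
decomposition, and Section~\ref{sec:pctl} the safe fragment.
Section~\ref{sec:conc} concludes. The proofs are collected in the appendix and
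use no result of~\cite{KSZ14}.

\section{Preliminaries}\label{sec:pre}

\subsection{Discrete-Time Markov Chains}

Fix a finite non-empty set $\AP$ of atomic propositions. A \emph{Markov chain}
(MC) has countably many states, one of which is initial. Each state has a
label, which is a subset of $\AP$, and a probability distribution over
successor states. The infinite paths from a state $s$ carry the usual
probability measure $\Pr_s$. It gives the \emph{cylinder} of a finite path,
i.e., the set of its infinite continuations, the product of the transition
probabilities along that path.

\subsection{Probabilistic CTL}

State and path formulas of PCTL are given by
\[
\Phi ::= a \mid \neg\Phi \mid \Phi\wedge\Phi \mid \Phi\vee\Phi \mid
[\varphi]_{\bowtie q},
\qquad
\varphi ::= \X\Phi \mid \Phi\U\Phi \mid \Phi\W\Phi,
\]
with $a\in\AP$, $q\in[0,1]$ and ${\bowtie}\in\{<,\le,\ge,>\}$. A state $s$
satisfies $[\varphi]_{\bowtie q}$ iff $\Pr_s(\varphi)\bowtie q$. A path
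$s_0s_1\ldots$ satisfies $\X\Phi$ iff $s_1\models\Phi$. It satisfies
$\Phi_1\U\Phi_2$ iff some $s_j$ satisfies $\Phi_2$ and all earlier states
satisfy $\Phi_1$. It satisfies $\Phi_1\W\Phi_2$ iff it satisfies
$\Phi_1\U\Phi_2$ or all its states satisfy $\Phi_1$. On paths we have
\begin{equation}\label{eq:dual}
\begin{aligned}
\neg(\Phi_1\U\Phi_2)&\equiv\neg\Phi_2\W(\neg\Phi_1\wedge\neg\Phi_2),\\
\neg(\Phi_1\W\Phi_2)&\equiv\neg\Phi_2\U(\neg\Phi_1\wedge\neg\Phi_2).
\end{aligned}
\end{equation}
The letters $\alpha,\beta$ stand for propositional formulas, which include
$\mathit{true}$ and $\mathit{false}$. We write $\Diamond\Phi$ for
$\mathit{true}\U\Phi$ and $\Box\Phi$ for $\Phi\W\mathit{false}$. An MC
satisfies a formula if its initial state does.

\section{Safety and Liveness Properties}\label{sec:sl}

The definitions in this section are those of~\cite{KSZ14}.

\subsection{Probabilistic Trees}

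\begin{definition}[Probabilistic tree]
A \emph{probabilistic tree} (PT) has as its nodes a set of non-empty words over
$\mathbb{N}$ that is closed under non-empty prefixes and contains exactly one
word of length one, the \emph{root}. The \emph{children} of a node $\pi$ are
the nodes $\pi\cdot i$ with $i\in\mathbb{N}$. Every node is labelled by a subset
of $\AP$. If a node has children, the edges to them carry positive
probabilities that sum to one.
\end{definition}

A PT is \emph{total} if every node has a child, and \emph{finite-depth} if the
lengths of its nodes are bounded. These PTs form the sets $\Tw$ and $\Tf$,
respectively. Infinite branching is allowed in both. A \emph{property} is a set
$P\subseteq\Tw$, and $\overline{P}=\Tw\setminus P$.

An MC unfolds into a total PT that satisfies the same formulas. Conversely, a
total PT $T$ is an MC which, up to the names of nodes, is its own unfolding. We
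write $\Pr_T$ for the measure at its root, and identify a formula with the set
of total PTs that satisfy it.

\begin{definition}[Prefix]
A PT $T_1\in\Tf$ is a \emph{prefix} of a PT $T$ if all its nodes are nodes of
$T$, with the same labels and edge probabilities. Let $\Pre(T)$ be the set of
prefixes of $T$, and put $\Pre(P)=\bigcup_{T\in P}\Pre(T)$.
\end{definition}

A finite-depth PT becomes total when an infinite chain is attached to each
leaf. Hence $\Pre(\Tw)=\Tf$. The decomposition needs no other fact about trees.

\subsection{Safety and Liveness}

\begin{definition}[Safety, liveness and closure]\label{def:sl}
A property $P$ is \emph{safe} if, for all $T\in\Tw$, we have $T\in P$ exactly
when $\Pre(T)\subseteq\Pre(P)$. It is \emph{live} if $\Pre(P)=\Tf$. Its
\emph{closure} is
\[
\cls(P)=\{T\in\Tw\mid\Pre(T)\subseteq\Pre(P)\}.
\]
\end{definition}

\begin{example}[Reachability]\label{ex:reach}
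The formula $[\Diamond b]_{\ge1/2}$ is live, since chains of $b$-nodes can be
attached to all leaves of a finite-depth PT. It is not safe: a total PT without
$b$-nodes violates it, although each of its prefixes extends to a model.
\end{example}

\subsection{Characterisations of Safety and Liveness}

\begin{theorem}[Characterisation and decomposition]\label{thm:main}
For every property $P$:
\begin{enumerate}
\item $P$ is safe iff $P=\cls(P)$;
\item $P$ is live iff $\cls(P)=\Tw$;
\item $\cls(P)$ is safe, $P\cup\overline{\cls(P)}$ is live, and their
intersection is $P$.
\end{enumerate}
\end{theorem}

The reason is that closing a property adds trees but no prefixes. Closing it
again therefore changes nothing, and $P$ can stand in for $\cls(P)$ when we
collect the prefixes of $\cls(P)\cup\overline{\cls(P)}=\Tw$.

For the next section it is convenient to phrase safety by limits. For $n\ge1$,
let $T|_n$ be the restriction of $T$ to its nodes of length at most $n$. For
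total PTs, write $T_n\to T$ if $T_n|_n=T|_n$ for every $n\ge1$.

\begin{lemma}\label{lem:limit}
A property $P$ is safe iff $T\in P$ whenever $T_n\to T$ and all $T_n$ lie
in~$P$.
\end{lemma}

\section{Safety PCTL}\label{sec:pctl}

\begin{definition}[Safety PCTL~\cite{KSZ14}]\label{def:frag}
The fragment $\pctls$ is generated by the following rules.
\begin{enumerate}
\item It contains all propositional formulas.
\item With $\Phi$, it contains $[\X\Phi]_{\ge q}$.
\item With $\Phi_1$ and $\Phi_2$, it contains $\Phi_1\wedge\Phi_2$,
$\Phi_1\vee\Phi_2$ and $[\Phi_1\W\Phi_2]_{\ge q}$.
\item With $\neg\Phi_1$ and $\neg\Phi_2$, it contains
$[\Phi_1\U\Phi_2]_{\le q}$.
\end{enumerate}
\end{definition}

By~\eqref{eq:dual}, the formula in rule~4 is equivalent to
$[\neg\Phi_2\W(\neg\Phi_1\wedge\neg\Phi_2)]_{\ge1-q}$. So this rule adds no
expressive power, even if its premises are read up to equivalence. From now on,
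$\pctls$-formulas are built by rules~1--3.

\begin{theorem}[Soundness]\label{thm:sound}
All formulas of $\pctls$ are safe.
\end{theorem}

We consider the converse first without and then with nesting.

\subsection{Flat PCTL}

The flat fragment $\pctlf$ of~\cite{KSZ14} consists of the combinations, by
$\wedge$ and $\vee$, of formulas $[\X\alpha]_{\bowtie q}$,
$[\alpha\U\beta]_{\bowtie q}$ and $[\alpha\W\beta]_{\bowtie q}$, where
$\alpha,\beta$ are propositional and ${\bowtie}\in\{\le,\ge\}$.

\begin{theorem}[Flat completeness]\label{thm:flat}
Every safe $\pctlf$-formula is equivalent to a $\pctls$-formula without nested
probabilistic operators.
\end{theorem}

It is not enough to replace $\U$ by $\W$. For instance,
$[\Diamond b]_{\ge1}\wedge[\Box\neg b]_{\ge1}$ is unsatisfiable, hence safe,
but becomes satisfiable under this replacement. The proof instead delays a
small fraction of the paths forever after their first step. Safety allows this,
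and an until-constraint that holds with equality survives it only if it is
already met within one step.

\subsection{Safety PCTL with Nesting}

Let $b\in\AP$, and put
\[
\Gamma=\bigl[\X\,[\X\,(b\vee[\Box\neg b]_{\ge1})]_{\ge1}\bigr]_{\ge1},
\qquad
\Phi^\star=\Gamma\wedge[\Diamond b]_{\ge1/2}.
\]
The formula $\Gamma$ says that $b$ cannot occur for the first time after more
than two steps. All bounds in $\Phi^\star$ have the form $\ge q$, and no
probabilistic operator is negated. It is therefore free of strict bounds,
including ones that negations or upper bounds might conceal.

\begin{theorem}[Incompleteness]\label{thm:incomplete}
The formula $\Phi^\star$ is safe, but no $\pctls$-formula is equivalent to it,
even over finite MCs.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,semithick,
  st/.style={circle,draw,minimum size=20pt}]
\node[st] (s) at (0,0) {$s$};
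\node[st] (u) at (2,-1.8) {$u$};
\node[st] (g) at (3.5,0) {$g$};
\node[st] (d) at (5,-1.8) {$d$};
\node[st] (t) at (7,0) {$t$};
\path (s) edge node[above] {$p$} (g)
          edge node[below left] {$1-p$} (u)
      (t) edge node[above] {$p$} (g)
          edge node[below right] {$1-p$} (d)
      (u) edge node[right] {$\delta$} (g)
          edge node[below] {$1-\delta$} (d)
      (g) edge[loop above] node {$1$} (g)
      (d) edge[loop below] node {$1$} (d);
\end{tikzpicture}
\caption{The MC for Theorem~\ref{thm:incomplete}, with $p=(1-\delta)/2$. State
$g$ is labelled $\{b\}$, and all other labels are empty.}\label{fig:mc}
\end{figure}

In Fig.~\ref{fig:mc}, the small chance of reaching $b$ through $u$ lifts $s$
over the threshold $1/2$, while $t$ stays below it. For small $\delta$, a given
$\pctls$-formula cannot accept $u$ and reject $d$. A weak until that lets a
path pass through $u$ must then also let it stay in $d$ forever.

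Theorem~\ref{thm:incomplete} refutes Theorem~5 of~\cite{KSZ14}. The structural
induction given there omits the Boolean cases. But a safe conjunction can have
a conjunct that is not safe, as $\Phi^\star$ and Example~\ref{ex:reach} show.

\section{Conclusions}\label{sec:conc}

The decomposition of probabilistic tree properties rests on two facts: closure
preserves the set of prefixes, and every finite-depth tree has a total
extension. The fragment $\pctls$ is sound, and it is complete for flat formulas
with non-strict bounds, but not for nested ones. We leave open whether a
natural extension of it captures all safe PCTL-formulas with non-strict bounds.

\appendix
\section{Proofs}

\restate{Theorem~\ref{thm:main}}{For every property $P$: (1) $P$ is safe iff
$P=\cls(P)$; (2) $P$ is live iff $\cls(P)=\Tw$; (3) $\cls(P)$ is safe,
$P\cup\overline{\cls(P)}$ is live, and their intersection is~$P$.}

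\begin{proof}
Let $C=\cls(P)$. The definition of $C$ gives $P\subseteq C$ and
$\Pre(C)\subseteq\Pre(P)$, so
\begin{equation}\label{eq:key}
\Pre(C)=\Pre(P).
\end{equation}
\begin{enumerate}
\item This restates Definition~\ref{def:sl}.
\item If $\Pre(P)=\Tf$, then $C=\Tw$ by definition. If $C=\Tw$, then
$\Pre(P)=\Pre(\Tw)=\Tf$ by~\eqref{eq:key}.
\item The closure of a property depends only on its prefixes. So
\eqref{eq:key} gives $\cls(C)=C$, and $C$ is safe. Again by~\eqref{eq:key},
\[
\Pre(P\cup\overline C)=\Pre(C)\cup\Pre(\overline C)=\Pre(\Tw)=\Tf,
\]
so $P\cup\overline C$ is live. Finally,
$C\cap(P\cup\overline C)=C\cap P=P$.\qed
\end{enumerate}
\end{proof}

\restate{Lemma~\ref{lem:limit}}{A property $P$ is safe iff $T\in P$ whenever
$T_n\to T$ and all $T_n$ lie in~$P$.}

\begin{proof}
Every prefix of a total PT $T$ is a prefix of some $T|_n$. Hence $T\in\cls(P)$
iff each $T|_n$ is a prefix of some $T_n\in P$. The edges leaving an inner node
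of $T|_n$ already have total probability one, so an extension cannot give that
node further children. Thus $T|_n$ is a prefix of $T_n$ iff $T_n|_n=T|_n$. It
follows that $\cls(P)$ is the set of limits of sequences in $P$. As
$P\subseteq\cls(P)$, the claim follows from Theorem~\ref{thm:main}(1).\qed
\end{proof}

\restate{Theorem~\ref{thm:sound}}{All formulas of $\pctls$ are safe.}

\begin{proof}
Let $T_n\to T$. We show by induction on $\Phi\in\pctls$ that \emph{a node that
violates $\Phi$ in $T$ violates $\Phi$ in $T_n$ for all large $n$}. Applied to
the root, this gives the theorem by Lemma~\ref{lem:limit}.

For propositional $\Phi$, the claim holds because the node has the same label
in $T$ and in $T_n$ for large $n$. For a conjunction, apply the induction
hypothesis to a violated conjunct. For a disjunction, apply it to both
disjuncts.

Let $\Phi=[\varphi]_{\ge q}$ be violated at $\pi_0$. Call a finite path
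$\pi_0\ldots\pi_k$ \emph{refuting} if
\begin{itemize}
\item for $\varphi=\X\Phi_1$: $k=1$ and $\pi_1$ violates $\Phi_1$;
\item for $\varphi=\Phi_1\W\Phi_2$: all of $\pi_0,\ldots,\pi_k$ violate
$\Phi_2$, and $\pi_k$ violates $\Phi_1$.
\end{itemize}
By the semantics of $\X$ and by~\eqref{eq:dual}, an infinite path from $\pi_0$
violates $\varphi$ iff it begins with a refuting path. So the cylinders of the
countably many refuting paths in $T$ have a union of measure greater than
$1-q$, and finitely many of them already do. For large $n$, these finitely many
paths occur in $T_n$ with the same edge probabilities. By the induction
hypothesis for their finitely many nodes, they are also refuting in $T_n$ for
large $n$. Then $\pi_0$ violates $\Phi$ in $T_n$.\qed
\end{proof}

\restate{Theorem~\ref{thm:flat}}{Every safe $\pctlf$-formula is equivalent to a
$\pctls$-formula without nested probabilistic operators.}

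\begin{proof}
Let $\Phi\in\pctlf$ be safe. By~\eqref{eq:dual} and
$[\X\alpha]_{\le q}\equiv[\X\neg\alpha]_{\ge1-q}$, we may assume that $\Phi$ is
built by $\wedge$ and $\vee$ from \emph{constraints} $[\varphi]_{\ge q}$. We
may also assume $q>0$ in every $\U$-constraint, since for $q=0$ we can replace
$\U$ by $\W$. For $\Psi=[\alpha\U\beta]_{\ge q}$, put
\[
\Psi^\circ=\beta\vee(\alpha\wedge[\X\beta]_{\ge q}).
\]
This formula implies $\Psi$.

\smallskip\noindent\emph{Mixing.}
Let $T,T'$ be total PTs with the same root label, and let $\lambda\in[0,1]$.
Form $T\oplus_\lambda T'$ by merging their roots. The children from $T$ are
renumbered by $i\mapsto2i$ and their probabilities multiplied by $1-\lambda$.
Those from $T'$ are renumbered by $i\mapsto2i+1$ and their probabilities
multiplied by $\lambda$. Subtrees of probability zero are removed. The path
formula $\varphi$ of a constraint depends only on the labels along a path, so
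\begin{equation}\label{eq:affine}
\Pr\nolimits_{T\oplus_\lambda T'}(\varphi)
=(1-\lambda)\Pr\nolimits_T(\varphi)+\lambda\Pr\nolimits_{T'}(\varphi).
\end{equation}

\smallskip\noindent\emph{Freezing.}
Obtain $T^\circ$ from $T$ by replacing the subtree at each child $\pi$ of the
root by the infinite chain $\pi,\pi0,\pi00,\ldots$, all labelled like $\pi$.
For a $\U$-constraint $\Psi$, we have $T^\circ\models\Psi$ iff
$T\models\Psi^\circ$. Moreover,
\begin{equation}\label{eq:freeze}
T\models\Phi\quad\text{implies}\quad T\oplus_\lambda T^\circ\models\Phi .
\end{equation}
To see this, let $T^{(n)}$ follow each chain for $n$ nodes and then continue as
$T$ does from $\pi$. Repeating the second label of a path does not affect
$\X\alpha$, $\alpha\U\beta$ or $\alpha\W\beta$. So $T\oplus_\lambda T^{(n)}$
satisfies the same constraints as $T$. Since
$T\oplus_\lambda T^{(n)}\to T\oplus_\lambda T^\circ$, Lemma~\ref{lem:limit}
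gives~\eqref{eq:freeze}.

\smallskip\noindent\emph{The equivalent formula.}
Let $\mathcal A$ consist of $a$ and $\neg a$ for $a\in\AP$, the $\X$- and
$\W$-constraints of $\Phi$, and $\Psi^\circ$ for each $\U$-constraint $\Psi$ of
$\Phi$. This is a finite set of unnested $\pctls$-formulas. Let
$\mathcal A(T)$ be the set of those that hold in $T$. We claim that
\begin{equation}\label{eq:up}
T\models\Phi\ \text{ and }\ \mathcal A(T)\subseteq\mathcal A(T')
\quad\text{imply}\quad T'\models\Phi .
\end{equation}
As usual in preservation theorems, this gives
$\Phi\equiv\bigvee_{T\models\Phi}\bigwedge\mathcal A(T)$. There are only
finitely many distinct disjuncts, and an empty disjunction is $\mathit{false}$.

It remains to prove~\eqref{eq:up}. The roots of $T$ and $T'$ have the same
label, so $T_\lambda=T\oplus_\lambda T'$ is defined. By~\eqref{eq:affine}, each
member of $\mathcal A$ either has constant truth value along $T_\lambda$, or
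has the form $f(\lambda)\ge q$ with $f$ affine. If it holds at some $\lambda$,
it therefore holds at $0$ or at $1$. By the assumption it then holds at $1$,
and hence on all of $[\lambda,1]$. Thus $\mathcal A(T_\lambda)$ can only grow
with $\lambda$.

As all bounds are non-strict, $\{\lambda\mid T_\lambda\models\Phi\}$ is closed.
It contains $0$; let $\lambda$ be its maximum. If $\lambda=1$ we are done, so
suppose $\lambda<1$ and put $S=T_\lambda$. Choose
$\varepsilon\in(0,1-\lambda]$ so small that every constraint
$[\varphi]_{\ge q}$ of $\Phi$ with $\Pr_S(\varphi)\ne q$ has the same truth
value in $S$, in $R=S\oplus_\varepsilon S^\circ$, and in
$T_{\lambda+\varepsilon}$.

We show that each constraint $\Psi=[\varphi]_{\ge q}$ of $\Phi$ that holds in
$R$ also holds in $T_{\lambda+\varepsilon}$. By the choice of $\varepsilon$, we
may assume $\Pr_S(\varphi)=q$.
\begin{itemize}
\item If $\Psi$ is an $\X$- or $\W$-constraint, then
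$\Psi\in\mathcal A(S)\subseteq\mathcal A(T_{\lambda+\varepsilon})$.
\item If $\Psi$ is a $\U$-constraint, then
$(1-\varepsilon)q+\varepsilon\Pr_{S^\circ}(\varphi)\ge q$, so
$S^\circ\models\Psi$. Hence
$\Psi^\circ\in\mathcal A(S)\subseteq\mathcal A(T_{\lambda+\varepsilon})$, and
$\Psi^\circ$ implies $\Psi$.
\end{itemize}
By~\eqref{eq:freeze}, $R\models\Phi$. As $\Phi$ is monotone in its constraints,
$T_{\lambda+\varepsilon}\models\Phi$. This contradicts the maximality of
$\lambda$.\qed
\end{proof}

\restate{Theorem~\ref{thm:incomplete}}{The formula $\Phi^\star$ is safe, but no
$\pctls$-formula is equivalent to it, even over finite MCs.}

\begin{proof}
In a model $T$ of $\Gamma$, each node of length three either satisfies $b$ or
reaches $b$ with probability zero. So $\Pr_T(\Diamond b)$ is the probability
that one of the first three nodes of a path satisfies $b$, which depends only
on $T|_3$. Now let $T_n\to T$ with all $T_n\models\Phi^\star$. Since
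$\Gamma\in\pctls$, Theorem~\ref{thm:sound} and Lemma~\ref{lem:limit} give
$T\models\Gamma$. Therefore
$\Pr_T(\Diamond b)=\Pr_{T_3}(\Diamond b)\ge1/2$, and $T\models\Phi^\star$. By
Lemma~\ref{lem:limit}, $\Phi^\star$ is safe.

Next let $\Theta\in\pctls$. Choose $\delta\in(0,1)$ below every positive bound
in $\Theta$, and take the MC of Fig.~\ref{fig:mc} with $p=(1-\delta)/2$. Two
steps from $s$ lead to $g$ or $d$, so $s\models\Gamma$. Also,
\[
\Pr\nolimits_s(\Diamond b)=p+(1-p)\delta\ge p+\delta/2=1/2,
\qquad
\Pr\nolimits_t(\Diamond b)=p<1/2 .
\]
Thus $s\models\Phi^\star$ and $t\not\models\Phi^\star$. To conclude that
$\Theta\not\equiv\Phi^\star$, we show by induction that every state subformula
$\Psi$ of $\Theta$ satisfies
\[
\text{(a)}\ \ u\models\Psi\ \Rightarrow\ d\models\Psi,
\qquad\qquad
\text{(b)}\ \ s\models\Psi\ \Rightarrow\ t\models\Psi .
\]
These four states have the same label, which settles propositional $\Psi$. Both
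implications are preserved by $\wedge$ and $\vee$, and they are trivial for
$[\varphi]_{\ge0}$. Let $\Psi=[\varphi]_{\ge q}$ with $q>\delta$. The operators
$\X$ and $\W$ are monotone in their arguments. By the induction hypothesis, a
path that satisfies $\varphi$ therefore still does so after $u$ is replaced by
$d$ and $s$ by $t$.

(a) The paths from $u$ are $ug^\omega$, of probability $\delta<q$, and
$ud^\omega$. If $u\models\Psi$, then $ud^\omega$ must satisfy $\varphi$. Hence
$d^\omega\models\varphi$ and $d\models\Psi$.

(b) We show $\Pr_s(\varphi)\le\Pr_t(\varphi)$. The paths $sg^\omega$ and
$tg^\omega$ both have probability $p$, and if the first satisfies $\varphi$, so
does the second. The other paths from $s$ begin with $su$. Their total
probability is $1-p$, which is the probability of $td^\omega$. So it suffices
to show $td^\omega\models\varphi$ whenever some path $su\ldots$ satisfies
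$\varphi$.
\begin{itemize}
\item If $\varphi=\X\Psi_1$, then $u\models\Psi_1$, so $d\models\Psi_1$.
\item If $\varphi=\Psi_1\W\Psi_2$, then either $s\models\Psi_2$, or
$s\models\Psi_1$ and $u\models\Psi_1\vee\Psi_2$. By the induction hypothesis,
either $t\models\Psi_2$, or $t\models\Psi_1$ and $d\models\Psi_1\vee\Psi_2$.
\end{itemize}
In each case $td^\omega\models\varphi$.\qed
\end{proof}

\end{document}
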